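# An optimal bound on the boson peak in reciprocal self-consistent theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-consistent theories of disordered vibrations that combine a symmetric Born kernel, Poisson scatterers and coherent-potential terms for overconstrained networks. For their stable solutions we prove a sharp inequality that bounds the density of states by the static stiffness. If that stiffness obeys a three-dimensional Debye bound, the fraction of modes below $\omega$ is $O(\omega^3\ln(1/\omega))$, even at an instability. An example shows that the logarithm is needed. No such theory can therefore give the $\omega^{3/2}$ density of states predicted by the cactus resummation for Euclidean random matrices. We also prove that the cactus equation for Gaussian springs, whose kernel is not symmetric, breaks the bound by a power at its critical density.

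---

Glasses have more low-frequency modes than the Debye law $g(\omega)\propto\omega^2$ accounts for. This excess in the density of states (DOS), the boson peak, is often attributed to a nearby mechanical instability. Grigera, Martín-Mayor, Parisi and Verrocchio [1] gave the idea a quantitative form. They took particles at uncorrelated positions with density $\rho$, joined them by springs $f(r)$, and summed the cactus diagrams of the $1/\rho$ expansion. Let $G(p,\eta)$ be the averaged resolvent $(M+\eta)^{-1}$ of the Hessian at momentum $p$. Their equation is

$$\frac1{G(p,\eta)}=\eta+\rho[\hat f(0)-\hat f(p)]-\rho\int\!\frac{d^3q}{(2\pi)^3}[\hat f(q)-\hat f(p-q)]^2G(q,\eta),\tag{1}$$

and the DOS is read from the limit $p\to\infty$. It predicts that a) the Brillouin peak has a width proportional to $p^2$; b) the medium becomes unstable below a density $\rho_c$; c) near $\rho_c$ the DOS crosses over from $\omega^2$ to $\omega^{3/2}$, so that the height of the boson peak diverges as a power [2]. The first prediction was later found to be cancelled by omitted diagrams [4], some of which are kept in a newer scheme [5]. The third was proposed as the universal signature of a phonon-saddle transition, with a critical law $\omega^\alpha$ and $\alpha<2$ close to $3/2$ [3].

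A natural way to improve Eq. (1) is to look for a theory that keeps prediction c) and is exact for some ensemble of Hessians. The standard candidates are the self-consistent Born, $T$-matrix and coherent-potential (CPA) approximations, which become exact for models with many internal components [6]. They are reciprocal: the coupling from $p$ to $q$ equals that from $q$ to $p$. The kernel of Eq. (1) is not, since it vanishes at $p=0$ but not at $q=0$.

Many reciprocal models have been solved [7–10]. Those of [8] have $g\propto\omega^2$ at their instability. Correlated or broadly distributed disorder raises the peak [9], and power-law correlations add logarithmic corrections [10]. These calculations leave open whether other couplings could give $\alpha<2$.

In this Letter we show that they cannot, provided that the static stiffness obeys a Debye bound and any CPA links outnumber the degrees of freedom. The largest possible excess over the Debye mode count is one logarithm. For scalar short-range Born kernels even the logarithm is absent, and a frequency-averaged width of order $p^2$ requires marginal stability. Lastly, we prove that Eq. (1) with Gaussian springs does exceed the bound.

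The closest rigorous work is that of Ajanki, Alt, Erdős and Krüger [11,12], who proved that the spectral edges of the Born equation are square roots (see [13] for non-symmetric kernels). Their edge theorems assume a uniform lower bound on the kernel or on one of its powers. Translation invariance forbids such a bound, because long waves decouple from the disorder, and our inequality needs none. We borrow their contraction estimate (Lemma 1) and combine it with the stationary functional of Luttinger and Ward [14].

We first define the class of theories. Let $\mathcal B$ be a von Neumann algebra with a faithful normal trace $\tau$, $\tau(1)=1$. The main example is the algebra of bounded matrix functions on a Brillouin zone, with $\tau$ the average over momenta and polarizations. For self-adjoint elements we write $\langle x,y\rangle=\tau(xy)$ and $\|x\|_2^2=\langle x,x\rangle$. A *reciprocal scheme* is an equation

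$$G^{-1}=a+\eta+\Sigma(G),\qquad a=a^*\in\mathcal B,\tag{2}$$

in which $\Sigma$ is a finite sum of terms of three kinds.

(i) *Born terms* $-S[G]$. Here $S$ is linear, preserves positivity and satisfies $\langle x,Sy\rangle=\langle Sx,y\rangle$. The covariance $S[x]=\mathbb E[VxV]$ of any Hermitian disorder $V$ has these properties.

(ii) *Poisson terms* $n\,\Phi^*\big(\mathbb E[\xi(1+\gamma\xi)^{-1}]\big)$, with $\gamma=\Phi(G)$. Here $n>0$ is a concentration and $\xi$ is a bounded random Hermitian $r\times r$ matrix, the stiffness of a scatterer. The linear map $\Phi$ from $\mathcal B$ to $r\times r$ matrices preserves positivity, $\Phi(1)$ is invertible, and $\Phi^*$ is a map back into $\mathcal B$ with $\tau(x\Phi^*(y))=\mathrm{tr}(\Phi(x)y)$.

(iii) *Single-link CPA terms* $nR(\gamma)P$, with $\gamma=\Phi(G)=\tau(PG)$. Here $P\ge0$ is a nonzero form factor in $\mathcal B$, and $n>1$ is the number of equivalent links per degree of freedom. For a bounded real random variable $\xi$, we set $R(\gamma)=1/\gamma-b$, where $\gamma=\mathbb E(b+\xi)^{-1}$. The scalar cubic lattice has $n=3$.

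A solution, defined for all $\eta>0$, is *stable* if two conditions hold. First, $G(\eta)=\int\mu(d\lambda)/(\lambda+\eta)$ for a positive $\mathcal B$-valued measure $\mu$ of mass $1$ with bounded support in $[0,\infty)$. Second, no single scatterer is unstable: for each $\eta>0$, the quantities $1+\gamma^{1/2}\xi\gamma^{1/2}$ in (ii) and $b+\xi$ in (iii) are bounded below by a positive constant.

The fraction of modes with $\omega^2\le\lambda$ is $N(\lambda)=\tau\mu([0,\lambda])$. With $\psi(x)=x-\ln(1+x)$, we also use the smoothed count

$$\mathcal E(\eta)=\int\psi(\eta/\lambda)\,dN(\lambda)=\int_0^\infty\frac{\eta^2N(\lambda)}{\lambda^2(\lambda+\eta)}\,d\lambda .\tag{3}$$

When it is finite, its derivative is $\int[\lambda^{-1}-(\lambda+\eta)^{-1}]\,dN$.

Write $-S_G$ for the derivative of $\Sigma$ at $G$. The three kinds of term contribute to $S_G[x]$, respectively,

$$S[x],\qquad n\,\mathbb E\,\Phi^*\big(T\Phi(x)T\big),\qquad -nR'(\gamma)\,\tau(Px)P .$$

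Here $T=\xi(1+\gamma\xi)^{-1}$ is Hermitian, and $-R'=\gamma^{-2}-1/\mathbb E(b+\xi)^{-2}\ge0$. Each contribution is symmetric and preserves positivity. Since $G(\eta)$ decreases with $\eta$, the positive element $G(\eta)^{-1}-\eta$ increases. The *static stiffness* $K=\lim_{\eta\downarrow0}G(\eta)^{-1}$ therefore exists, and $G(\eta)\le(K+\eta)^{-1}$.

The disorder enters our bound only through $K$ and one number. Let $\theta$ be the smallest number in $[0,1]$ such that, for all $\eta>0$,

$$\gamma^{1/2}T\gamma^{1/2}\le\theta\quad\text{in (ii)},\qquad 1-\frac{Y_{\min}}{(\mathbb EY^2)^2}\le\theta\quad\text{in (iii)},$$

where $Y=1/[\gamma(b+\xi)]$ and $Y_{\min}$ is its essential infimum. Pure Born schemes have $\theta=0$. Put

$$\chi(u)=\int_0^u\Big(\frac v{1-v}-\frac v{1-\theta v}\Big)dv,\qquad \varphi_\theta(h)=\sup_{0\le u<1}[hu-\chi(u)].$$

Since $\chi(u)\ge(1-\theta)u^3/3$,

$$\varphi_\theta(h)\le\min\Big\{h,\ \tfrac23(1-\theta)^{-1/2}h^{3/2}\Big\}.\tag{4}$$

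**Theorem 1.** *Every stable solution of a reciprocal scheme with $\theta<1$ satisfies, for all $\eta,\lambda>0$,*

$$\mathcal E(\eta)\le\tau\,\varphi_\theta(\eta/K),\tag{5}$$

$$N(\lambda)\le\frac8{\sqrt{1-\theta}}\,\tau\big[(\lambda G(\lambda))^{3/2}\big]\le\frac8{\sqrt{1-\theta}}\,\tau\Big[\Big(\frac\lambda{K+\lambda}\Big)^{3/2}\Big].\tag{6}$$

For the proof, fix $\epsilon,\eta>0$ and put $G_0=G(\epsilon)$ and $G_1=G(\epsilon+\eta)$. Write

$$D=G_0-G_1=G_0^{1/2}uG_0^{1/2},\qquad G_s=G_0-sD,\qquad F[x]=G_0^{1/2}S_{G_0}[G_0^{1/2}xG_0^{1/2}]G_0^{1/2}.$$

Then $u\ge0$ and $\|u\|<1$. The map $F$ is symmetric and preserves positivity.

**Lemma 1.** *$\|Fw\|_2\le\|w\|_2$ for every self-adjoint $w$.*

*Proof.* The element $Q=-G_0^{-1/2}G'(\epsilon)G_0^{-1/2}$ is positive and invertible. Differentiating Eq. (2) gives $Q=G_0+FQ\ge FQ$. Any $w$ lies between $-CQ$ and $CQ$ for some $C$, so the sequence $F^kw$ is bounded. If $\|w\|_2=1$, symmetry gives $\|F^kw\|_2^2\le\|F^{2k}w\|_2$. Hence $\|Fw\|_2\le\|F^{2^j}w\|_2^{2^{-j}}$, and we let $j\to\infty$. ∎

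**Lemma 2.** *For $0\le s\le1$ and $w_s=u/(1-s\theta u)$, we have $\langle D,S_{G_s}D\rangle\le\langle w_s,Fw_s\rangle$.*

*Proof.* We compare the two sides term by term. For a Born term the claim follows from $0\le u\le w_s$ and positivity.

For the other terms put $\gamma_0=\Phi(G_0)$ and

$$\tilde\Phi(x)=\gamma_0^{-1/2}\Phi(G_0^{1/2}xG_0^{1/2})\gamma_0^{-1/2},\qquad v=\tilde\Phi(u).$$

The map $\tilde\Phi$ is positive and unital. Choi's inequality [15] states that such a map satisfies $\phi(\tilde\Phi(x))\le\tilde\Phi(\phi(x))$ for self-adjoint $x$ and operator convex $\phi$. Hence

$$v_s:=v/(1-s\theta v)\le\tilde\Phi(w_s).\tag{7}$$

For a Poisson term, let $\tilde T=\gamma_0^{1/2}T\gamma_0^{1/2}\le\theta$, with $T$ taken at $G_0$, and let $A=v^{1/2}\tilde Tv^{1/2}\le\theta v$. Then

$$\det(1+\Phi(G_s)\xi)=\det(1+\gamma_0\xi)\det(1-sA)>0,$$

so the term is defined along the whole segment. Its contribution to $\langle D,S_{G_s}D\rangle$ is minus the second $s$-derivative of $n\mathbb E\ln\det(1+\Phi(G_s)\xi)$. This equals $n\mathbb E\,\mathrm{tr}[(A(1-sA)^{-1})^2]$. For Hermitian $H$, the function $\mathrm{tr}(HxHx)$ is increasing on matrices $x\ge0$. Using $0<(1-sA)^{-1}\le(1-s\theta v)^{-1}$ and then (7), we get

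$$\mathrm{tr}[(A(1-sA)^{-1})^2]\le\mathrm{tr}[(\tilde Tv_s)^2]\le\mathrm{tr}[(\tilde T\tilde\Phi(w_s))^2].$$

Applying $n\mathbb E$ to the last expression gives the contribution to $\langle w_s,Fw_s\rangle$.

For a CPA term, multiply $b$ and $\xi$ by $\gamma_0$, so that $\gamma_0=1$. The Schur complement formula for multiplication by $b+\xi$, taken with respect to the constant function, gives

$$\frac1{\gamma(b)}=b+\mathbb E\xi-\int\frac{\varsigma(dx)}{b+x},$$

with a positive measure $\varsigma$ on $[\xi_{\min},\xi_{\max}]$. Put $J(b)=\int(b+x)^{-2}\varsigma(dx)$. Then $(1/\gamma)'=1+J$ and $-R'=\gamma^{-2}J/(1+J)$.

Let $b_0$, $J_0$ and $Y$ refer to $\gamma=1$, and put $m=1+J_0=\mathbb EY^2$. The value $\gamma=1-sv$ is reached at $b=b_0+\beta$. Since $J$ decreases, $m\beta\ge sv/(1-sv)$. Also $J(b)\le J_0(1+\beta Y_{\min})^{-2}$, because $Y_{\min}=1/(b_0+\xi_{\max})$. Using $J_0+(1+x)^2\ge m(1+x/m)^2$, we find

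$$-R'(1-sv)\le\frac{J_0/m}{(1-sv)^2(1+\beta Y_{\min}/m)^2}\le\frac{-R'(1)}{(1-s\theta v)^2}.$$

Multiplying by $nv^2$ and applying (7) proves the claim. ∎

*Proof of Theorem 1.* The self-energy is the gradient of a functional $\Psi$. Its terms are $-\frac12\langle G,SG\rangle$, $n\mathbb E\ln\det(1+\gamma\xi)$ and $n\int^\gamma R$. Set

$$I(G)=\tau[(a+\epsilon)G]-\tau\ln G+\Psi(G).$$

By Eq. (2), the gradient of $I$ at $G(\epsilon+\eta)$ is $-\eta$. So the $\eta$-derivative of $I(G(\epsilon+\eta))+\eta\,\tau G(\epsilon+\eta)$ is $\tau G(\epsilon+\eta)$. Integrate this, and subtract the result from $\eta\,\tau G_0$. With $h=\eta G_0$ we obtain

$$\int\psi\Big(\frac\eta{\lambda+\epsilon}\Big)dN(\lambda)=\tau(hu)-[I(G_1)-I(G_0)].$$

The first derivative of $I(G_s)$ vanishes at $s=0$. By Lemmas 1 and 2, the second derivative satisfies

$$\frac{d^2}{ds^2}I(G_s)=\tau\frac{u^2}{(1-su)^2}-\langle D,S_{G_s}D\rangle\ge\tau\Big[\frac{u^2}{(1-su)^2}-\frac{u^2}{(1-s\theta u)^2}\Big]=\frac{d^2}{ds^2}\tau\chi(su).$$

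Thus $I(G_1)-I(G_0)\ge\tau\chi(u)$. Young's inequality $\tau(hu)\le\tau\varphi_\theta(h)+\tau\chi(u)$ holds even when $h$ and $u$ do not commute, because a product of two spectral projections has nonnegative trace. Hence

$$\int\psi\Big(\frac\eta{\lambda+\epsilon}\Big)dN(\lambda)\le\tau\varphi_\theta(\eta G(\epsilon)).\tag{8}$$

The trace of an increasing function is monotone in its argument, and $G(\epsilon)\le(K+\epsilon)^{-1}$. Letting $\epsilon\downarrow0$ gives (5). For $\epsilon=\eta$, the left side of (8) is at least $\psi(1/2)N(\eta)\ge N(\eta)/12$. Together with (4), this gives (6). ∎

We now turn to three dimensions. A finite sound velocity, with no other statically soft modes, is expressed by the Debye bound

$$\tau\,\mathbf 1(K\le\omega^2)\le(\omega/\omega_D)^3\qquad\text{for all }\omega>0.\tag{9}$$

This restricts only the static response.

**Corollary.** *Let a stable solution of a reciprocal scheme satisfy (9). Then $1-\theta$ is bounded below by a positive number that depends only on $\omega_D$ and on the data of the terms (ii) and (iii). Moreover,*

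$$N(\omega^2)\le\frac{24}{\sqrt{1-\theta}}\Big(\frac\omega{\omega_D}\Big)^3\operatorname{arsinh}\frac{\omega_D}\omega,\qquad \liminf_{\omega\to0}\frac{N(\omega^2)}{(\omega/\omega_D)^3\ln(\omega_D/\omega)}\le\frac2{\pi\sqrt{1-\theta}}.\tag{10}$$

*Proof.* Take $\omega_D=1$. By (9), $\tau\phi(K)\le\int_0^13q^2\phi(q^2)\,dq$ for decreasing $\phi\ge0$. Hence $\tau G(\eta)\le3$, and every local response $\gamma$ is bounded uniformly in $\eta$.

In (ii), $\gamma^{1/2}T\gamma^{1/2}=1-(1+\gamma^{1/2}\xi\gamma^{1/2})^{-1}$ then stays away from $1$. In (iii), $\gamma\le1/(b+\xi_{\min})$ gives $1/Y_{\min}\le1+\gamma(\xi_{\max}-\xi_{\min})$. Lemma 1 gives $n(1-1/\mathbb EY^2)\le\langle1,F1\rangle\le1$, so $\mathbb EY^2\le n/(n-1)$. This bounds $\theta$.

The first inequality in (10) follows from (6) and $q^2(q^2+\omega^2)^{-3/2}\le(q^2+\omega^2)^{-1/2}$. For the second, (4) and (5) give, for $\eta<1$,

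$$\mathcal E(\eta)\le3\eta^{3/2}+(1-\theta)^{-1/2}\eta^{3/2}\ln(1/\eta).$$

If $N(\omega^2)\ge B\omega^3\ln(1/\omega)$ for small $\omega$, then (3) gives $\mathcal E(\eta)\ge(\pi B/2+o(1))\,\eta^{3/2}\ln(1/\eta)$. Comparing the two bounds finishes the proof. ∎

A law $g\propto\omega^\alpha$ with $\alpha<2$ is thus excluded. The first bound in (10) also holds uniformly as an instability is approached, as long as $\omega_D$ stays away from $0$ and $\theta$ from $1$.

The logarithm cannot be removed. Take scalar functions on the unit ball of $\mathbb R^3$, with $a(p)=2p^2$. Let $S[x](p)$ be $p^4$ times the average of $x$ over the sphere $|q|=|p|$, which describes isotropic scattering at fixed $|p|$. Equation (2) becomes $1/G=2p^2+\eta-p^4G$. Its spectral measure at momentum $p$ is the semicircle on $[0,4p^2]$, so every shell is marginally stable. Here $K=p^2$, and (9) is an equality for $\omega\le\omega_D=1$.

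The function $u=1-KG$ solves $\chi'(u)=\eta/K$, which means $u=\varphi_0'(\eta/K)$. Both sides of (5) then have derivative $\tau(u/K)$, so *(5) is an equality for every $\eta$*. The semicircle on $[0,4]$ gives mass $\frac2{3\pi}x^{3/2}+O(x^{5/2})$ to $[0,x]$. Integrating over the shells gives

$$N(\omega^2)=\frac2\pi\,\omega^3\ln\frac1\omega+O(\omega^3),$$

which attains the second bound in (10).

The function $\varphi_\theta$ is also optimal for $0<\theta<1$. Take $\mathcal B=\mathbb C$, $a=1-1/\theta$ and one Poisson term with $\Phi(G)=G$, $n=\theta^{-2}$ and $\xi=\theta/(1-\theta)$. The solution is a Marchenko–Pastur law shifted to have its lower edge at zero. It has $K=1$ and $\chi'(1-G)=\eta$, so (5) is again an equality.

Theorem 1 has a consequence for random matrices in general. Consider a Born equation with $a=0$ whose lowest spectral edge is $-E<0$. Adding $E$ to $a$ makes it stable. Equation (2) then reads $(E+\epsilon)G_0=1+F1$, so $\|G_0\|_2\le2/E$, a bound known from [12]. By (6), the fraction of states within $\delta E$ of the edge is at most $23\,\delta^{3/2}$, whatever the covariance $S$.

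We next consider short-range disorder and the linewidth. Take a scalar Born scheme, $S[x](p)=\int W(p,q)x(q)\,dq$, where $dq$ is the probability measure that defines $\tau$ and $W$ is symmetric. Assume

$$0\le W(p,q)\le\Lambda K(p)K(q).\tag{11}$$

For $K\asymp p^2$ this says $W\le Cp^2q^2$, as for random springs with short-range correlations. Let $F_0$ be the operator with kernel $W(p,q)/[K(p)K(q)]$. By Lemma 1 and monotone convergence, its $L^2$ norm is $1-\Delta$ with $\Delta\ge0$. The scheme is *marginal* if $\Delta=0$.

Put $\nu_p=\int W(p,q)\mu_q\,dq$, so that $|\mathrm{Im}\,\Sigma(p,\lambda)|\,d\lambda=\pi\nu_p(d\lambda)$. In [1] the width is $|\mathrm{Im}\,\Sigma|/\omega$ at the peak. We use its frequency average

$$\bar\Gamma(p)=\frac{\pi\,\nu_p([0,2K(p)])}{2K(p)^{3/2}}.$$

**Theorem 2.** *Let a stable scalar Born scheme satisfy (11), and (9) with $\omega_D=1$. Then, for $\lambda\le1$ and almost every $p$,*

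$$N(\lambda)\le C_\Lambda\lambda^{3/2},\qquad\nu_p([0,\lambda])\le C_\Lambda K(p)\lambda^{3/2}.$$

*If $\Delta>0$, then $\nu_p([0,\lambda])\le C_{\Lambda,\Delta}K(p)\lambda^{5/2}$. Hence, when $K\asymp p^2$, we have $\bar\Gamma=O(p^2)$ always, and $\bar\Gamma=O(p^4)$ unless the scheme is marginal.*

*Proof.* For $\eta\le1$ put $u=1-KG(\eta)$, $h=\eta/K$, $\bar u=\tau u$ and $\bar h=\tau h\le3\eta$. Subtracting the static equation from (2) gives

$$\frac u{1-u}=h+F_0u,\qquad F_0u\le\Lambda\bar u .\tag{12}$$

Let $v=\min(u,\Lambda\bar u)$, so that $0\le u-v\le\min(1,h)$. By (12), $u^2\le h+F_0u-u$. Multiply by $v$ and use $\langle v,F_0v\rangle\le\tau(v^2)\le\tau(vu)$. This gives

$$(\bar u-\bar h)_+^3\le\tau(vu^2)\le\tau(vh)+\langle v,F_0(u-v)\rangle\le2\Lambda\bar u\bar h .$$

Hence $\bar u\le C_\Lambda\sqrt\eta$. For $\lambda\le\eta$ we have $\lambda^{-1}-(\lambda+\eta)^{-1}\ge1/(2\eta)$. Therefore

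$$\frac{N(\eta)}{2\eta}\le\tau\frac uK\le\tau\frac{\min(1,h)}K+3\Lambda\bar u\le C_\Lambda\sqrt\eta,\qquad\frac{\nu_p([0,\eta])}{2\eta}\le K(p)\,F_0u(p)\le C_\Lambda K(p)\sqrt\eta .$$

Now let $\Delta>0$. If $x\ge0$ is bounded, $b\ge0$ and $x\le b+F_0x$, iteration gives

$$F_0x\le\sum_{k\ge1}F_0^kb\le(\Lambda+\Lambda^2/\Delta)\,\tau b .\tag{13}$$

The $\eta$-derivatives of $u$ are bounded, with $u'\ge0\ge u''$. By (12),

$$u'=(1-u)^2(K^{-1}+F_0u'),\qquad|u''|=\frac{2u'^2}{1-u}+(1-u)^2F_0|u''|.$$

Applying (13) to the first equation gives $F_0u'\le C$. Since $1-u\le K/(K+\eta)$, it follows that $u'^2/(1-u)\le2(K+\eta)^{-2}+C$. The trace of this is $O(\eta^{-1/2})$, by (9). Applying (13) to the second equation gives $F_0|u''|\le C\eta^{-1/2}$. The last claim follows from

$$K(p)\,F_0|u''|(p)=2\int\frac{\nu_p(d\lambda)}{(\lambda+\eta)^3}\ge\frac{\nu_p([0,\eta])}{4\eta^3}.\qquad∎$$

It remains to see what happens without reciprocity. A simple example is the chain

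$$1/G_1=\eta+2-G_1,\qquad 1/G_j=\eta+3-G_j-G_{j-1}\quad(j\ge2),$$

in which each component drives the next and feels no reaction. All static stiffnesses equal $1$. Yet $u_j=1-G_j$ satisfies $u_j^2/(1-u_j)=\eta+u_{j-1}$, with $u_0=0$, so $u_j\sim\eta^{2^{-j}}$. Such nested square roots are familiar in combinatorics [16]. In Eq. (1) the phonons supply the first root and the instability the second. We now prove the corresponding lower bound, which is one half of the law announced in [1] and derived in [2].

**Theorem 3.** *Let $f(r)=e^{-r^2/2}$. There is $\rho_c\in(0,\infty)$ such that all the spectral measures of Eq. (1) lie in $[0,\infty)$ exactly when $\rho\ge\rho_c$. At $\rho=\rho_c$ we have $1/G(p,0)\asymp\min(p^2,1)$, while the DOS satisfies $\mathcal E(\eta)\ge c\,\eta^{5/4}$ for small $\eta$. In particular,*

$$\limsup_{\omega\to0}N(\omega^2)/\omega^{5/2}>0 .$$

The static stiffness thus remains that of an ordinary elastic solid, but no stable reciprocal scheme satisfying (9) has this DOS.

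*Proof.* From here on $dq$ means $d^3q/(2\pi)^3$, and $c,C$ are positive constants. Put $\kappa=1/\rho$, $t=\eta/\rho$, $y_t=\rho G$ and $e(p)=\hat f(0)-\hat f(p)\asymp\min(p^2,1)$. Let $L$ be the operator with kernel $k(p,q)=[\hat f(q)-\hat f(p-q)]^2$. Equation (1) becomes

$$1/y_t=t+e-\kappa Ly_t .\tag{14}$$

For $y\ge0$, let $\|y\|_*$ be the supremum of its integrals over unit balls. Since $k(p,q)\le Ce(p)[\exp(-q^2/2)+\exp(-|p-q|^2/2)]$,

$$Ly\le C\|y\|_*\,e .\tag{15}$$

*The solution and its threshold.* Iterate (14) from $y=0$. Each iterate is radial in $p$ and is the Stieltjes transform of a probability measure. For large complex $t$ the iteration is a uniform contraction. So the measures stay in a fixed interval and converge to measures $\mu_p$, which define the solution. Each iterate has a limit as $p\to\infty$. Hence $\mu_p$ has a weak limit as $p\to\infty$, the rescaled DOS. Call $\kappa$ stable if all the $\mu_p$ lie in $[0,\infty)$.

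Suppose that some $y$ satisfies $0<1/y\le e-\kappa Ly$ for $p\ne0$; we call it a supersolution. For $t>0$ the iterates then increase, stay below $y$ and have denominators at least $t$. By induction they are analytic at every $t>0$, so $\kappa$ is stable. By (15), $2/e$ is a supersolution for small $\kappa$.

Conversely, let $\kappa$ be stable. Then (14) holds for $t>0$. By monotone convergence it holds for $y_0=\lim_{t\downarrow0}y_t$, with $1/\infty=0$. We claim that

$$1/e\le y_0\le C/e,\tag{16}$$

uniformly for $\kappa$ bounded away from zero. The lower bound is clear.

For the upper bound, every unit ball $B(q_0,1)$ admits a $p$ with $k(p,\cdot)\ge c$ on that ball. Take $p=q_0$ if $|q_0|\ge3$, and $|p|=9$ otherwise. So $\kappa Ly_0\le e$ implies $\|y_0\|_*\le C$. The functions $Ly_t$, $t\ge0$, therefore have uniformly bounded derivatives of each order. They are radial and vanish at $0$, so $x_t=\kappa Ly_t/e$ is uniformly Lipschitz in $|p|$. For $0<r<1/2$, the sphere of radius $|p|+r$ meets $B(p,1)$ in an area of at least $c\,e(|p|+r)$. Hence

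$$C\ge\int_{B(p,1)}\frac{dq}{e(q)(1-x_0(q))}\ge c\int_0^{1/2}\frac{dr}{1-x_0(p)+Cr}.$$

This forces $1-x_0\ge c_0>0$, which proves (16).

Now $y_0$ is a supersolution for every smaller $\kappa$, so the stable values form an interval. It is bounded, because $\kappa L(1/e)\le e$. The static solutions increase with $\kappa$, and by (16) they converge to a static solution at the endpoint $\kappa_c$. Thus $\kappa_c=1/\rho_c$ is stable. From now on $\kappa=\kappa_c$ and $t$ is small.

*The self-energy changes by at least $ct^{1/4}$.* We have $x_t=\mathcal T_t(x_t)$, where

$$\mathcal T_t(x)=\frac\kappa e\,L\Big[\frac1{t+e(1-x)}\Big].$$

Let $w=x_0-x_t\ge0$. We show that $\|w\|_\infty\ge ct^{1/4}$, and may assume $\|w\|_\infty\le c_0/2$. By (15) and Taylor's formula,

$$\mathcal T_0(x_0+w)+\mathcal T_0(x_t)\le2x_0+C\|w\|_\infty^2 .$$

For $|q|\le\sqrt t$, the functions on which $L$ acts in $\mathcal T_0(x_t)$ and $\mathcal T_t(x_t)$ differ by at least $c/t$. For such $q$, we also have $k(p,q)\ge c$ when $|p|\ge1$. So $\mathcal T_0(x_t)\ge x_t+c_1\sqrt t\,\mathbf 1_{|p|\ge1}$. Setting $z=x_0+w-c_1\sqrt t\,\mathbf 1_{|p|\ge1}$, we get $\mathcal T_0(x_0+w)\le z+C\|w\|_\infty^2$.

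The ratio $\int_{|q|\ge1}k(p,q)\,dq/e(p)$ is positive and continuous, with positive limits at $0$ and at $\infty$. It is therefore bounded below, and

$$\mathcal T_0(z)\le\mathcal T_0(x_0+w)-c_2\sqrt t\le z+C\|w\|_\infty^2-c_2\sqrt t .$$

The function $\mathcal T_0(z)$ is bounded. If $C\|w\|_\infty^2<c_2\sqrt t$, then $1/[e(1-z)]$ would be a supersolution for some $\kappa>\kappa_c$, which is impossible. Hence

$$\|w\|_\infty\ge ct^{1/4}.\tag{17}$$

*Control at large momentum.* For $t>0$ let $m_t=\lim_{p\to\infty}y_t(p)$, and let $m_0=\lim_{t\downarrow0}m_t$. These numbers lie between two positive constants. Put

$$\delta=y_0-y_t,\qquad\sigma=t+\kappa\int\hat f^2\delta\,dq,\qquad\mathcal A=\int\hat f^2dq .$$

Then $\sigma\to0$ as $t\to0$. Also $\sigma\ge c\sqrt t$, because $\delta\ge c/t$ for $|q|\le\sqrt t$. Subtract the equations (14) at $t$ and at $0$, and drop the negative cross term in $k$. This gives

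$$\frac\delta{y_0y_t}\le\sigma+\kappa\,\hat f^2*\delta .\tag{18}$$

We claim that $\limsup_{p\to\infty}y_0(p)\le m_0$. We use the cutoff argument for stable solutions of semilinear equations [17]. For $s>0$, the function $\phi=-\partial_sy_s>0$ satisfies $\kappa L\phi\le\phi/y_s^2$. Apply $2v(p)v(q)\le v(p)^2\phi(q)/\phi(p)+v(q)^2\phi(p)/\phi(q)$ and let $s\downarrow0$. For bounded $v\ge0$ of compact support, we get

$$\kappa\iint\min\{k(p,q),k(q,p)\}\,v(p)v(q)\,dp\,dq\le\int\frac{v^2}{y_0^2}\,dp .\tag{19}$$

Take $v=\zeta\delta$, where $\zeta(p)=(1-||p|-R|/l)_+$, $l\ge2$ is fixed and $R\to\infty$. On the support of $\zeta$, the kernel in (19) equals $\hat f(p-q)^2$ up to an error exponentially small in $R$. Multiply (18) by $\zeta^2\delta$, integrate and use (19):

$$\int\frac{\zeta^2\delta^3}{y_0^2y_t}\le\sigma\int\zeta^2\delta+\frac\kappa2\iint\hat f(p-q)^2[\zeta(p)-\zeta(q)]^2\delta(p)\delta(q)+o(1)\le CR^2\Big(\sigma l+\frac1l\Big)+o(1).$$

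For $|p|\ge1$, the radial function $\delta$ is bounded and Lipschitz, uniformly in $t$. So the left side is at least $cR^2\delta(R)^4$. Hence $\limsup y_0\le m_t+C(\sigma l+1/l)^{1/4}$. Letting $t\to0$ and then $l\to\infty$ proves the claim.

*The DOS.* At $p=\infty$, Eq. (14) reads $1/m_t=t+\hat f(0)-\kappa\int\hat f^2y_t\,dq-\kappa\mathcal Am_t$. Subtracting its limit at $t=0$ gives

$$(m_0-m_t)\Big(\frac1{m_0m_t}-\kappa\mathcal A\Big)=\sigma .\tag{20}$$

If $\kappa\mathcal Am_0^2\ge1$, then (20) gives $(m_0-m_t)^2\ge m_0^2m_t\sigma\ge c\sqrt t$.

If $\kappa\mathcal Am_0^2<1$, the claim provides an $R$ with $\kappa\mathcal Ay_0^2\le1-c$ for $|p|\ge R$. By the definition of $\sigma$, we have $\int_{|q|\le R}\delta\le C\sigma$. Then (18) gives

$$\sup_{|p|\ge R}\delta\le C\sigma+(1-c)\sup_{|p|\ge R}\delta .$$

So $\|\delta\|_*\le C\sigma$, and (15) gives $\|w\|_\infty\le C\sigma$. By (20) and (17), $m_0-m_t\ge m_0m_t\sigma\ge ct^{1/4}$.

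In both cases $\mathcal E'(\eta)=(m_0-m_t)/\rho\ge c\eta^{1/4}$, so $\mathcal E(\eta)\ge c\eta^{5/4}$. By (3), this is incompatible with $N(\lambda)=o(\lambda^{5/4})$. ∎

In conclusion, the static stiffness of a stable reciprocal theory with $\theta<1$ limits its low-frequency spectrum through the sharp inequality (5). Under the three-dimensional Debye bound (9), the mode count can exceed the Debye count by a logarithm and by no more. The cactus equation for Gaussian springs exceeds it by a power, along a sequence of frequencies, while its sound velocity stays finite. Its critical exponent cannot be recovered from any reciprocal scheme satisfying (9), whatever the correlations of the Born disorder or the number of polarizations.

Our bounds are integrated over frequency, so they do not exclude narrow peaks of small weight. They do not cover transitions where the sound velocity vanishes, schemes with crossing diagrams [5], or rare regions in a real glass. An exponent $\alpha<2$, such as the simulations of [3] suggest, would have to come from outside the class studied here if it persists as $\omega\to0$.

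---

[1] T. S. Grigera, V. Martín-Mayor, G. Parisi and P. Verrocchio, Phys. Rev. Lett. **87**, 085502 (2001).

[2] T. S. Grigera et al., J. Phys.: Condens. Matter **14**, 2167 (2002).

[3] T. S. Grigera et al., Nature **422**, 289 (2003); cond-mat/0301103.

[4] C. Ganter and W. Schirmacher, arXiv:1003.2514; T. S. Grigera, V. Martín-Mayor, G. Parisi, P. Urbani and P. Verrocchio, arXiv:1011.2798.

[5] F. Vogel and M. Fuchs, Phys. Rev. Lett. **130**, 236101 (2023); arXiv:2211.10891.

[6] R. H. Kraichnan, J. Math. Phys. **2**, 124 (1961); V. A. Marchenko and L. A. Pastur, Mat. Sb. **72**, 507 (1967); F. Wegner, Phys. Rev. B **19**, 783 (1979); P. Neu and R. Speicher, J. Stat. Phys. **80**, 1279 (1995).

[7] W. Schirmacher, G. Diezemann and C. Ganter, Phys. Rev. Lett. **81**, 136 (1998); S. N. Taraskin et al., Phys. Rev. Lett. **86**, 1255 (2001); W. Schirmacher, Europhys. Lett. **73**, 892 (2006).

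[8] E. DeGiuli et al., Soft Matter **10**, 5628 (2014); S. Franz, G. Parisi, P. Urbani and F. Zamponi, Proc. Natl. Acad. Sci. USA **112**, 14539 (2015).

[9] W. Schirmacher et al., arXiv:0711.1329; S. Köhler, G. Ruocco and W. Schirmacher, arXiv:1305.1004.

[10] B. Cui and A. Zaccone, arXiv:2011.13180.

[11] O. Ajanki, L. Erdős and T. Krüger, Commun. Pure Appl. Math. **70**, 1672 (2017).

[12] J. Alt, L. Erdős and T. Krüger, Doc. Math. **25**, 1421 (2020); arXiv:1804.07752.

[13] J. Huang, Z. Su and R. Xu, arXiv:2607.16333.

[14] J. M. Luttinger and J. C. Ward, Phys. Rev. **118**, 1417 (1960); G. Baym, Phys. Rev. **127**, 1391 (1962).

[15] M.-D. Choi, Illinois J. Math. **18**, 565 (1974).

[16] C. Banderier and M. Drmota, Combin. Probab. Comput. **24**, 1 (2015).

[17] L. Dupaigne, *Stable Solutions of Elliptic Partial Differential Equations*, Chapman & Hall/CRC (2011).
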